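# On the Existence of Equilibria for Smooth Isotropic Elastic Bodies Held Only by Coulomb Friction

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a smooth, homogeneous, isotropic, linearly elastic body in three dimensions which is clamped nowhere and is held by unilateral contact with Coulomb friction. The friction coefficient is continuous and may be arbitrarily large. A static equilibrium is shown to exist under a recession condition which involves only the corresponding rigid body. For flat supports an explicit criterion is given. In particular, on a plane of inclination $\alpha$ with constant coefficient $F$, an equilibrium exists if $\tan\alpha<F$ and the plumb line through the center of mass meets the interior of the convex hull of the base. There is none if $\tan\alpha>F$ or if the line misses this interior.

## 1 Introduction

The elastic energy of an unclamped body vanishes on rigid motions. Existence of an equilibrium is then usually obtained by regularizing the problem and showing that the approximate solutions cannot run off along a rigid motion. If the friction bound is prescribed, it suffices to compare the work of the load with a known dissipation.

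Under Coulomb's law the bound is proportional to the unknown contact pressure. The energy estimate allows a fixed part of this pressure to collect on shrinking patches, which stick while the rest of the body slides away. Thus even the elementary rule for a block on an inclined plane does not follow from the usual argument.

We prove an estimate which excludes such concentration for smooth, homogeneous, isotropic bodies, whatever the size of the friction coefficient. It yields sufficient conditions for existence in terms of rigid bodies alone. The rule for the inclined plane follows, apart from the case $\tan\alpha=F$.

## 2 The Existence Theorems and Applications

Let $\Omega\subset\mathbb R^3$ be a bounded domain of class $C^\infty$ with outer normal $n$, and let $X=H^1(\Omega)^3$. On $\partial\Omega$ we write $v=v_nn+v_t$. With $e(u)$ the linearized strain, set
$$a(u,v)=\int_\Omega \big(2\mu\, e(u):e(v)+\lambda\operatorname{div}u\operatorname{div}v\big),\qquad \ell(v)=\int_\Omega f_0\cdot v+\int_{\partial\Omega}f_1\cdot v .$$
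Here $\mu>0$ and $3\lambda+2\mu>0$ are constants, and $f_0,f_1$ are square integrable. The *support* $S$ is the closure of a nonempty open subset of $\partial\Omega$. The gap $g\ge0$ is Lipschitz on $\partial\Omega$, and the friction coefficient $F\ge0$ is continuous on $S$.

We write $\|\cdot\|_s$ for the norm of $H^s$ on $\partial\Omega$ or $\mathbb R^2$, and identify densities with measures. A *pressure* is an element $p$ of the $H^{-1/2}$-closure of the nonnegative functions in $L^2(S)$. It is a nonnegative measure on $S$ with $\iint|x-y|^{-1}dp\,dp<\infty$. Functions in $H^{1/2}$ are defined $p$-a.e. by their quasicontinuous representatives, and
$$\int|v|\,dp\le C\|p\|_{-1/2}\|v\|_{1/2}.\tag{1}$$

The problem is to find $u\in X$, a pressure $p$ and a tangential field $\theta$ such that
$$\begin{cases}a(u,v)=\ell(v)+\int(\theta-n)\cdot v\,dp&\text{for all }v\in X,\\ u_n\le g&\text{a.e. on }S,\\ u_n=g,\quad|\theta|\le F,\quad\theta\cdot u_t=-F|u_t|&p\text{-a.e.}\end{cases}\tag{$P$}$$
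Thus $u$ minimizes the noncoercive functional $\frac12a(v,v)-\ell(v)+\int F|v_t|\,dp$ subject to $v_n\le g$ on $S$, where $p$ is the multiplier of this same constraint.

The frictionless case goes back to Fichera [3], and a general recession theory is given in [2]. Ito and Kunisch [1] combine a vanishing quadratic regularization with a recession argument, and apply it to unclamped problems with a prescribed friction bound. We follow their scheme.

The problem with Coulomb's law was formulated in [4] and solved for small friction in [5,6,7]. Unclamped bodies are considered in [6,7,8,9], with friction-dependent conditions on the load in [8]. The published three-dimensional existence theorems for the unregularized law that we know all restrict the size of $F$. In two dimensions, Ballard and Iurlano [10] removed this restriction for isotropic bodies. The conditions below are variants of two notions from rigid body mechanics: the strong stability of Pang and Trinkle [11] and the guaranteed equilibrium of Chernous'ko [12].

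Let $\mathcal R$ be the space of infinitesimal rigid motions, and $\Pi$ the $L^2(\Omega)$-orthogonal projection onto it. Fix any scalar product $(\cdot,\cdot)$ on $\mathcal R$, with norm $\|\cdot\|$. For $0<\varepsilon\le1$ we use the problems
$$\begin{cases}a(u,v)+\varepsilon(\Pi u,\Pi v)=\ell(v)+\int(\theta-n)\cdot v\,dp\quad\text{for all }v\in X,\\ p=\varepsilon^{-1}(u_n-g)_+1_S,\qquad\theta=-Fu_t\,(|u_t|^2+\varepsilon^2)^{-1/2}.\end{cases}\tag{$P_\varepsilon$}$$

An *escape mode* for $\ell$ consists of $r\in\mathcal R\setminus\{0\}$, a number $\kappa\ge0$, a finite measure $p\ge0$ on $S$ and a tangential field $\theta$ such that
$$\begin{cases}\kappa(r,v)=\ell(v)+\int(\theta-n)\cdot v\,dp&\text{for all }v\in\mathcal R,\\ r_n\le0&\text{on }S,\\ r_n=0,\quad|\theta|\le F,\quad\theta\cdot r_t=-F|r_t|&p\text{-a.e.}\end{cases}\tag{2}$$
If the scalar product is that of the kinetic energy, then $\kappa r$ is an acceleration with which the rigid body can start from rest. The choice $v=r$ gives
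$$\ell(r)=\kappa\|r\|^2+\int F|r|\,dp.\tag{3}$$

**Theorem 2.1 (Existence)** *Under the assumptions above, suppose that for some scalar product on $\mathcal R$*

*(i) there is no escape mode for $\ell$, and*

*(ii) there is no escape mode for the zero load with $p\ne0$ and $\ell(r)\ge0$.*

*Then $(P)$ has a solution.*

These conditions involve neither the gap nor the elastic constants. The proof needs some preparation and three lemmas.

*The regularized problems.* By Korn's inequality the left side of $(P_\varepsilon)$ is coercive. The contact term is a continuous compact map $X\to X^*$, and it is nonpositive for $v=u$. Schaefer's fixed point theorem therefore gives a solution.

Write it as $u=w+r$ with $r=\Pi u$. Testing with $u$, and then with fields that are normal on $\partial\Omega$, we obtain, uniformly in $\varepsilon$,
$$\ell(u)\ge0,\qquad\|w\|_X^2\le C(1+\|r\|),\qquad\varepsilon\|r\|\le C,\qquad\|p\|_{-1/2}\le C(1+\|w\|_X).\tag{4}$$

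*The boundary operator.* For a traction $t$, let $Nt$ be the trace of the $w\in\ker\Pi$ which satisfies $a(w,v)=\langle t,v\rangle$ for all $v\in\ker\Pi$. Solutions of $(P)$ and $(P_\varepsilon)$ satisfy
$$w=N\big((\theta-n)p\big)+w^0\quad\text{on }\partial\Omega,\tag{5}$$
where $w^0\in H^1(\partial\Omega)^3$ depends only on $\ell$.

We use the following standard facts. The operator $N$ is a parametrix of the elliptic displacement-to-traction map. It is therefore a classical pseudodifferential operator of order $-1$, whose principal symbol is that of the tangent half-space; see [14]. Its kernel is $O(|x-y|^{-1})$ and differs from the half-space kernel by $O(1+|\log|x-y||)$. In a half-space, the formulas of Boussinesq and Cerruti [15, Chap. 3] give the inward normal displacement as
$$c_0\int\Big(\frac1{|x-y|}+\beta\,\frac{\theta(y)\cdot(x-y)}{|x-y|^2}\Big)dp(y),\qquad c_0>0,\quad\beta=\frac\mu{\lambda+2\mu}.\tag{6}$$

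For a compactly supported measure $q\ge0$ on $\mathbb R^2$, a bounded field $\vartheta$ and $z\ge0$, put $|y|_z=\max(|y|,z)$ and
$$Z_z(x)=\int\Big(\frac1{|x-y|_z}+\frac{\vartheta(y)\cdot(x-y)}{|x-y|_z^2}\Big)dq(y),\qquad Z=Z_0 .$$

Cover $\partial\Omega$ by finitely many isothermal charts with range $B(0,1)$. In each chart take a smooth cutoff $0\le\chi\le1$, in such a way that the interiors of the sets $\{\chi=1\}$ cover $\partial\Omega$. Fix also $\zeta\in C_c^\infty(\mathbb R^2)$ with $\zeta=1$ on $B(0,2)$.

In a chart with metric $\rho^2|dy|^2$, let $\gamma=\chi/(c_0\rho)$. Let $q$ have density $\chi p$, and let $\vartheta$ consist of the components of $\beta\theta$ in the orthonormal coordinate frame. For $p\in L^2$, relation (5) implies
$$-\gamma w_n=Z+\varphi\ \text{ on }\mathbb R^2,\qquad\|\zeta\varphi\|_1+\|w\|_0+\|q\|_{-1}\le CL(p)^{1/2},\tag{7}$$
where
$$L(p)=1+\iint\log\big(1+|x-y|^{-1}\big)\,dp\,dp .$$
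Indeed, by (6) the operators which send the traction $t=(\theta-n)p$ to $-\gamma w_n$ and to $\zeta Z$ have the same principal symbol. Their difference has order $-2$ and maps $H^{-1}$ into $H^1$. Moreover $\|t\|_{-1}^2\le CL(p)$, since the kernel of $(1-\Delta)^{-1}$ on a surface has a logarithmic singularity.

*Two properties of $Z$.* Let $q\in L^2$. First,
$$Z_z(x)\le\frac1{\pi z^2}\int_{B(x,z)}Z\,dy.\tag{8}$$
To see this, note that the mean of $y/|y|^2$ over $B(x,z)$ equals $x/|x|_z^2$ by Newton's theorem. The mean of $1/|y|$ decreases with $|x|$, and by subharmonicity it is at least $1/|x|$ for $|x|\ge z$.

Second, if $\psi\in H^1(\mathbb R^2)$ has compact support, $\psi\ge0$, and $\psi q=0$ a.e., then
$$\int\nabla Z\cdot\nabla\psi\,dy\le0.\tag{9}$$
With $\Lambda=(-\Delta)^{1/2}$, the left side equals $2\pi\int(\Lambda\psi+\vartheta\cdot\nabla\psi)\,dq$. The second term vanishes because $\nabla\psi=0$ a.e. on $\{\psi=0\}$. The first is the limit of $2\pi z^{-1}\int(\psi-e^{-z\Lambda}\psi)\,dq\le0$ as $z\downarrow0$. The size of $\vartheta$ plays no role here.

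The first lemma shows that an upper bound for $Z$ controls the potential of $q$ on most of the mass, even if the odd part of the kernel dominates the positive part. Random dyadic grids and truncation at a Lipschitz height are devices of Nazarov, Treil and Volberg [13].

**Lemma 2.1** *For every $M$ there are constants $C_0,C$ with the following property. Let $q\in L^2(\mathbb R^2)$ be nonnegative with compact support, let $|\vartheta|\le M$ and $\sigma>0$, and set*
$$W(x)=\int_{|x-y|\le\sigma}\frac{dq(y)}{|x-y|},\qquad D=\int\Big(\sup_{0<z\le\sigma}(Z_z-Z_\sigma)(x)+\frac{q(B(x,C_0\sigma))}\sigma\Big)dq(x).$$
*Then for all $\delta>0$*
$$\int\log_+(W/\delta)\,dq\le C\big(D/\delta+q(\mathbb R^2)\big).$$

*Proof* Let $\eta=2^{-\nu}$ and $C_0=8/\eta$, where the integer $\nu\ge2$ will depend only on $M$. For $k\in\mathbb Z$ put $z_k=2^{-k}\sigma$ and $m_k(x)=q(B(x,z_k))/z_k$. All sums below run over $k\ge0$. We have $m_k\le2m_{k-1}$ and $\frac12W\le\sum m_k\le2W$. Also $\int W\,dq<\infty$, since $q\in L^2$.

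From the definition of $Z_z$,
$$(Z_{z_{k+1}}-Z_{z_k})(x)\ge\tfrac12m_{k+1}(x)+\int K_k(x-y)\cdot\vartheta(y)\,dq(y),\tag{10}$$
where $K_k(y)=y\,(|y|_{z_{k+1}}^{-2}-|y|_{z_k}^{-2})$. This kernel is odd, vanishes outside $B(0,z_k)$, is bounded by $2/z_k$, and has Lipschitz constant at most $c/z_k^2$. Here and below, $c$ denotes an absolute constant.

*Step 1: truncation.* For $A>0$ define the $\eta$-Lipschitz function
$$\Phi(x)=\sup\{(4z_k-\eta|x-y|)_+:\ k\ge0,\ m_k(y)>A\},$$
with $\sup\emptyset=0$. Set
$$\omega_k=\min\big(1,(3-\Phi/z_k)_+\big),\qquad G_k=\{\Phi<4z_k\},\qquad E=\sum\omega_km_{k+1}.$$
For $k\ge0$ we have $m_k\le A$ and $\omega_{k-2}=1$ on $G_k$. Consequently
$$\sum\int_{G_k}m_{k-1}\,dq\le\int E\,dq+2D.\tag{11}$$
If $|x-y|\le z_k$, then $|\omega_k(x)-\omega_k(y)|\le\eta$. If in addition one of these two values is positive, then $x,y\in G_k$.

Multiply (10) by $\omega_k(x)$, sum over $k$, and integrate. Since $\omega_k\in[0,1]$ decreases with $k$, summation by parts gives
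$$\tfrac12\int E\,dq\le D+\sum|J_k(\vartheta)|,\qquad J_k(\vartheta)=\iint\omega_k(x)K_k(x-y)\cdot\vartheta(y)\,dq(y)\,dq(x).\tag{12}$$

*Step 2: the odd terms.* Translate the nested grids of squares of side $z_k$, $k\ge-\nu$, by one random vector, uniformly distributed in $[0,z_{-\nu})^2$. Let $\vartheta_k$ be the conditional expectation of $\vartheta$, with respect to $q$, on the squares of side $z_k$. Put $\Delta_k=\vartheta_{k+\nu}-\vartheta_{k-\nu}$. By orthogonality of martingale differences,
$$\sum\int|\Delta_k|^2dq\le2\nu M^2q(\mathbb R^2).\tag{13}$$
We split $\vartheta=(\vartheta-\vartheta_{k+\nu})+\vartheta_{k-\nu}+\Delta_k$.

The first part has $q$-mean zero on each square of side $\eta z_k$. On such a square $K_k(x-\cdot)$ oscillates by at most $c\eta/z_k$, and only squares inside $B(x,2z_k)$ contribute. Hence
$$|J_k(\vartheta-\vartheta_{k+\nu})|\le cM\eta\int_{G_k}m_{k-1}\,dq .$$

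For the second part, the oddness of $K_k$ gives
$$2J_k(\vartheta_{k-\nu})=\iint K_k(x-y)\cdot\big(\omega_k(x)\vartheta_{k-\nu}(y)-\omega_k(y)\vartheta_{k-\nu}(x)\big)\,dq\,dq .$$
Two points at distance at most $z_k$ lie in different squares of side $z_k/\eta$ with probability at most $2\eta$. The weights $\omega_k$ do not depend on the grid, so
$$\mathbb E|J_k(\vartheta_{k-\nu})|\le cM\eta\int_{G_k}m_{k-1}\,dq .$$

For the third part we integrate first in $x$:
$$|J_k(\Delta_k)|\le2\int_{G_k}m_k|\Delta_k|\,dq\le2\eta\int_{G_k}m_{k-1}\,dq+\frac1\eta\int_{\{m_k\le A\}}m_k|\Delta_k|^2dq .$$

Insert these bounds in (12) and use (11). If $\eta$ is small in terms of $M$, the terms containing $E$ are absorbed, and
$$\int E\,dq\le CD+C\,\mathbb E\sum\int_{\{m_k\le A\}}m_k|\Delta_k|^2dq.\tag{14}$$

*Step 3: integration over the levels.* Let $E'(x)=E(x)+q(B(x,C_0\sigma))/\sigma$. If $\Phi(x)=0$, then $W(x)\le2E'(x)$.

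If $\Phi(x)>0$, choose $k\ge0$ and $y$ with $m_k(y)>A$ and $4z_k-\eta|x-y|>\Phi(x)/2$. For $i=k-\nu-3$ we have $B(y,z_k)\subset B(x,z_i)$ and $\Phi(x)<z_i$. The inclusion gives $m_i(x)>\eta A/8$. Moreover $m_i(x)\le E'(x)$. For $i\ge1$ this holds because $\omega_{i-1}(x)=1$, and for $i\le0$ because $\sigma\le z_i\le C_0\sigma$.

Thus $\{W>A\}\subset\{E'>\eta A/8\}$. Hence $A\,q\{W>A\}$ is bounded by a constant times the right side of (14). Divide by $A^2$ and integrate over $A\in(\delta,\infty)$. Since $m\int_m^\infty A^{-2}dA=1$ for $m>0$, the assertion follows from (13). □

The second lemma bounds the whole deformation, on most of the pressure, by the depth of indentation. We use the Hardy–Littlewood maximal operator $\mathcal M$. It is sublinear, commutes with translations, and is bounded on $L^2$. It is therefore bounded on $H^1$ and on $H^{1/2}$; compare [16].

**Lemma 2.2** *Let $0\le p\in L^2(\partial\Omega)$, let $\theta$ be tangential, and let $w$ be given by (5). Suppose that $\int dp$, $\sup|\theta|$ and $\|w^0\|_1$ are at most $M$. If $d\ge0$ and $-w_n\le d$ a.e. on $\{p>0\}$, then*
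$$L(p)+\|w\|_0^2\le C\log(2+d),\qquad\int\log_+\frac{|w|}{1+d}\,dp\le C,$$
*where $C$ depends only on $M,\Omega,\lambda,\mu$.*

*Proof* Write $L=L(p)$, which is finite. In a chart, the function
$$\psi=\gamma(-w_n-d)_+=(Z+\varphi-d\gamma)_+$$
is admissible in (9). Hence
$$\|\nabla\psi\|_0\le\|\nabla(\varphi-d\gamma)\|_{L^2(\{\psi>0\})}.$$
Chebyshev's inequality gives $d\,|\{\psi>0\}|^{1/2}\le C\|w\|_0$. So $\|\psi\|_1\le CL^{1/2}$ by (7).

Since $Z\le d\gamma+\psi-\varphi$, inequality (8) yields
$$\sup_{0<z\le1}Z_z\le Cd+\mathcal M(\psi-\zeta\varphi)\quad\text{on }B(0,1).$$
Also $|Z_1|\le C$. Pairing with $q$ in the duality of $H^1$ and $H^{-1}$, we find $D\le C(d+L)$ for $\sigma=1$.

Apply Lemma 2.1 with $\delta=d+L$. The potential $I(x)=\int|x-y|^{-1}dp(y)$ is at most $C(1+W)$ on compact subsets of the interior of $\{\chi=1\}$. Summing over the charts gives
$$\int\log_+\frac{I}{d+L}\,dp\le C.\tag{15}$$
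By Jensen's inequality in the inner integral of $L$, followed by (15),
$$L\le C+C\int\log_+I\,dp\le C+C\log(d+L).$$
Therefore $L\le C\log(2+d)$, and the bound on $\|w\|_0$ follows from (7). The last assertion follows from (15), because $|w|\le CI+|w^0|$ and $\int|w^0|\,dp\le CL^{1/2}$. □

**Lemma 2.3** *Let $u_j$ solve $(P_{\varepsilon_j})$ with $\varepsilon_j\to0$. If $(u_j)$ is bounded in $X$, then a subsequence converges weakly to a solution of $(P)$.*

*Proof* By (4) we may assume that $u_j\rightharpoonup u$ in $X$, with traces converging in $L^2$. We may also assume that $p_j\rightharpoonup p$ in $H^{-1/2}$ and $\theta_jp_j\rightharpoonup\theta p$ as measures. Then $p$ is a pressure, $\theta$ is tangential, and $|\theta|\le F$. By (1) and density, the integrals of a fixed $H^{1/2}$ function against $p_j$, $Fp_j$ and $\theta_jp_j$ converge to the corresponding limits. This gives the equation in $(P)$.

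Put $h_j=g-u_{j,n}$ and $h=g-u_n$. Since $\int_S(h_j)_-=\varepsilon_j\int dp_j\to0$, we have $h\ge0$ a.e. on $S$, and hence $p$-a.e. The remaining conditions will follow from
$$\int\min(|u_j-u|,1)\,dp_j\to0.\tag{16}$$

To prove (16), work in a chart. Denote by $q_j,Z^j,W^j,D_j$ the quantities belonging to $(p_j,\theta_j)$, and by $q,Z$ those belonging to the limit. By (7), $\gamma h_j=Z^j+\varphi_j$ with $\zeta\varphi_j$ bounded in $H^1$. Here the gap and the rigid part of $u_j$ are included in $\varphi_j$.

Inequality (9) with $\psi=\gamma(h_j)_+$ shows that $\gamma(h_j)_+$ is bounded in $H^1$. By Rellich's theorem,
$$Y_j:=\gamma(h_j)_+-\zeta\varphi_j=\zeta Z^j+\gamma(h_j)_-\ \longrightarrow\ Y:=\zeta Z+\gamma h_-\quad\text{strongly in }H^{1/2}.$$
Let $\hat Y\in C_c^\infty(\mathbb R^2)$ and $\sigma\le1$. Since $Z^j\le Y_j$ on $B(0,2)$, inequality (8) gives, a.e. on $B(0,1)$,
$$\sup_{0<z\le\sigma}(Z^j_z-Z^j_\sigma)\le\mathcal M(Y_j-\hat Y)+\sigma\|\nabla\hat Y\|_{L^\infty}+|\hat Y-Y|+\gamma h_-+|Z-Z_\sigma|+|Z_\sigma-Z^j_\sigma|.$$
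The term $\gamma h_-$ vanishes $q_j$-a.e. The last term tends to zero uniformly, because its kernel is Lipschitz. Integrating against $q_j$ and using (1), we obtain
$$\limsup_jD_j\le C\Big(\|Y-\hat Y\|_{1/2}+\sigma\|\nabla\hat Y\|_{L^\infty}+\|Z-Z_\sigma\|_{1/2}+\iint_{|x-y|\le C_0\sigma}\frac{dq\,dq}{|x-y|}\Big).$$

The function $Z-Z_\sigma$ arises from $q,\vartheta q\in H^{-1/2}$ through Fourier multipliers bounded by $C\min(\sigma,|\xi|^{-1})$. Its $H^{1/2}$ norm therefore tends to zero with $\sigma$. Letting $\sigma\to0$ and then $\hat Y\to Y$, we get $\lim_{\sigma\to0}\limsup_jD_j=0$.

For $0<\delta<A$, Lemma 2.1 gives $q_j\{W^j>A\}\le C(D_j/\delta+1)/\log(A/\delta)$. As $\delta$ is arbitrary,
$$\lim_{\sigma\to0}\limsup_jq_j\{W^j>A\}=0\quad\text{for every }A>0.\tag{17}$$

Let $q_j'$ be the restriction of $q_j$ to $\{W^j\le A\}$. By Plancherel's theorem,
$$\int_{|\xi|\ge2/\sigma}\frac{|\widehat{q_j'}|^2}{|\xi|}\,d\xi\le C\int_0^{\sigma/2}\|1_{B(0,z)}*q_j'\|_0^2\,\frac{dz}{z^4}\le C\int W^jdq_j'\le CA .$$
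The functions $\chi|u_j-u|$ are bounded in $H^{1/2}$ and tend to zero in $L^2$, and $|\widehat{q_j'}|\le C$. Splitting the frequencies at $2/\sigma$ thus gives
$$\limsup_j\int\chi|u_j-u|\,dq_j'\le CA^{1/2}.$$
Together with (17), and since $A$ is arbitrary, this proves (16).

Finally let $T(v)=v_t/(1+|v_t|)$. From $(P_{\varepsilon_j})$,
$$\int\min((h_j)_+,1)\,dp_j=0,\qquad\int\big(\theta_j\cdot T(u_j)+F|T(u_j)|\big)\,dp_j\le C\varepsilon_j .$$
Both integrands are bounded and Lipschitz in $u_j$. By (16) we may replace $u_j$ by $u$ and pass to the limit. The limiting integrands are nonnegative, so they vanish $p$-a.e. Hence $u_n=g$ and $\theta\cdot u_t=-F|u_t|$ hold $p$-a.e. □

*Proof of Theorem 2.1* Let $u_j=w_j+r_j$ solve $(P_{\varepsilon_j})$ with $\varepsilon_j\to0$. By (4) and Lemma 2.3 it suffices to exclude that $s_j=\|r_j\|\to\infty$. Assume that this happens, and put $\alpha_j=(1+\int dp_j)^{-1}$. By (4),
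$$\|w_j\|_X+\int dp_j=O(s_j^{1/2}),$$
and so $\alpha_js_j\to\infty$. Along a subsequence,
$$r_j/s_j\to r,\qquad\alpha_j\to\bar\alpha,\qquad\alpha_j\varepsilon_js_j\to\kappa,\qquad\alpha_jp_j\rightharpoonup p,\qquad\alpha_j\theta_jp_j\rightharpoonup\theta p .$$
Here $\|r\|=1$, $\ell(r)\ge0$, $\bar\alpha+p(S)=1$, and $\theta$ is tangential with $|\theta|\le F$. Testing $(P_{\varepsilon_j})$ with rigid motions gives
$$\kappa(r,v)=\bar\alpha\,\ell(v)+\int(\theta-n)\cdot v\,dp\quad\text{for all }v\in\mathcal R .$$

Since $\int_S(u_{j,n}-g)_+=o(s_j)$, we have $r_n\le0$ on $S$. Hence
$$d_j:=\max_S\,(r_{j,n})_+=o(s_j).$$
On $\{p_j>0\}$ we have $u_{j,n}>0$, and therefore $-w_{j,n}\le d_j$. Lemma 2.2, applied to $\alpha_jp_j$, $\alpha_jw_j$ and $\alpha_jd_j$, gives
$$\alpha_j\int\log_+\frac{|w_j|}{\alpha_j^{-1}+d_j}\,dp_j\le C .$$
The denominator is $o(s_j)$. It follows that
$$\alpha_jp_j\{|u_j/s_j-r|>\delta\}\to0\quad\text{for every }\delta>0.\tag{18}$$

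On $\{p_j>0\}$ we have
$$0\le-r_n\le|u_j/s_j-r|,\qquad0\le\theta_j\cdot r_t+F|r_t|\le2F|u_j/s_j-r|+F\varepsilon_j/s_j .$$
The middle expressions are uniformly bounded. By (18) their integrals against $\alpha_jp_j$ tend to zero. Thus $r_n=0$ and $\theta\cdot r_t=-F|r_t|$ hold $p$-a.e., and we have an escape mode for $\bar\alpha\ell$.

If $\bar\alpha>0$, dividing $\kappa$ and $p$ by $\bar\alpha$ contradicts (i). If $\bar\alpha=0$, then $p(S)=1$, which contradicts (ii). □

We turn to *flat supports*, for which $S\subset\{x_3=0\}$ and $n=-e_3$ on $S$. Then $\mathcal R=\mathcal R_t\oplus\mathcal R_n$. The space $\mathcal R_t$ is spanned by the translations parallel to the plane and the rotation about $e_3$. The elements of $\mathcal R_n$ equal $b\,e_3$ on the plane, with $b$ affine, and we identify them with $b$.

Assume that $V=-\ell(e_3)>0$. There is then a unique point $x_0$ in the plane such that $\ell(b)=-Vb(x_0)$ on $\mathcal R_n$. Let $\mathcal P$ be the set of nonnegative measures on $S$ *without atoms* which have mass $V$ and barycenter $x_0$. Interiors are taken in the plane.

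**Theorem 2.2 (Flat supports)** *Let $S$ be flat and $V>0$.*

*(a) If $x_0\in\operatorname{int}\operatorname{conv}S$ and*
$$\ell(r)<\int F|r|\,dp\quad\text{for all }p\in\mathcal P\text{ and all }r\in\mathcal R_t\setminus\{0\},\tag{19}$$
*then $(P)$ has a solution for every gap $g$.*

*(b) If $(P)$ has a solution, then $x_0\in\operatorname{int}\operatorname{conv}S$. Its pressure $p$ belongs to $\mathcal P$ and satisfies $\ell(r)\le\int F|r|\,dp$ for all $r\in\mathcal R_t$.*

*(c) Let $x_0\in\operatorname{int}\operatorname{conv}S$, and let $\ell(r)>\int F|r|\,dp$ for some $p\in\mathcal P$ and $r\in\mathcal R_t$. Then there is a support $S'\subset S$ with $x_0\in\operatorname{int}\operatorname{conv}S'$ on which $(P)$ has no solution. If in addition $\beta\max F<1$, with $\beta$ as in (6), there is a smooth gap for which $(P)$ has no solution on $S$ itself.*

*Proof* (a) Choose the scalar product so that $\mathcal R_t\perp\mathcal R_n$, and keep the notation of the preceding proof. Let $b_j$ be the $\mathcal R_n$-component of $r_j$, so that $r_{j,n}=-b_j$ on $S$. Testing with $b\in\mathcal R_n$ gives
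$$\int b\,dp_j=Vb(x_0)+\varepsilon_j(b_j,b).\tag{20}$$
Taking $b=1$ and using (4), we see that the masses of the $p_j$ are bounded.

We claim that $(b_j)$ is bounded. Otherwise $\|b_j\|\to\infty$ and $b_j/\|b_j\|\to b\ne0$ along a subsequence. Since $d_j\le C\|b_j\|$, Lemma 2.2 gives $\|w_j\|_0=o(\|b_j\|)$. From $\int_S(w_{j,n}-b_j-g)_+\to0$ we then obtain $b\ge0$ on $S$. Hence $d_j=o(\|b_j\|)$.

The second estimate of Lemma 2.2 now shows that $p_j\{|w_j|>\delta\|b_j\|\}\to0$ for every $\delta>0$. As $b_j<w_{j,n}$ on $\{p_j>0\}$, it follows that $\int b\,dp_j\to0$. On the other hand, $b(x_0)>0$ because $x_0$ is interior to $\operatorname{conv}S$, and $(b_j,b)\ge0$ for large $j$. This contradicts (20) and proves the claim.

Thus $d_j$ is bounded, and by Lemma 2.2 so is $L(p_j)$. By lower semicontinuity, every weak limit $p$ of $(p_j)$ has $L(p)<\infty$ and hence no atoms. By (20) it belongs to $\mathcal P$.

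If $\|r_j\|\to\infty$, the proof of Theorem 2.1 applies with $\bar\alpha>0$. It produces an escape mode for $\ell$ with $r\in\mathcal R_t$ and $p\in\mathcal P$. Then (3) contradicts (19). Therefore a subsequence of $(u_j)$ is bounded, and Lemma 2.3 gives a solution.

(b) Testing with $\mathcal R_n$ shows that $p$ has mass $V$ and barycenter $x_0$. Since $\iint|x-y|^{-1}dp\,dp<\infty$, it gives no mass to points or lines. Hence $p\in\mathcal P$, and $x_0$ lies on no supporting line of $\operatorname{conv}S$. Testing with $\mathcal R_t$ gives the inequality.

(c) Take a dense subset of $\operatorname{int}S\setminus\{x_0\}$ which has at most one point on each line through $x_0$. Approximate $p$ by a finitely supported measure on this set. Since $x_0$ is interior to $\operatorname{conv}S$, a small correction restores the mass $V$ and the barycenter $x_0$, while preserving the strict inequality.

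Among the measures on these finitely many points with that mass and barycenter, choose an extreme one which minimizes $\int F|r|\,dp$. It has at most three atoms. By the choice of the dense set it has exactly three, and they span a triangle with $x_0$ in its interior.

Let $S'\subset S$ consist of three small closed discs centered at these atoms. Every nonnegative measure on $S'$ with mass $V$ and barycenter $x_0$ then satisfies $\int F|r|\,dp<\ell(r)$. By (b) there is no solution on $S'$.

Now let $\beta\max F<1$, and let $g_0\ge0$ be smooth with zero set $S'$. Fix $p'\in\mathcal P$ with bounded density and support in $S'$. Suppose that for every $k\in\mathbb N$ there is a solution $(u_k,p_k,\theta_k)$ on $S$ with gap $kg_0$. The contact conditions give
$$k\int g_0\,dp_k=\int u_{k,n}\,dp_k\le\int u_{k,n}\,d(p_k-p')=\int w_{k,n}\,d(p_k-p').$$

By (5), $w_k$ is bounded in $L^1(\partial\Omega)$, so the integral against $p'$ is bounded. By (6) and $\beta\max F<1$, the kernel which sends $p_k$ to $-(w_k-w^0)_n$ is at least $c_1|x-y|^{-1}-C$, with $c_1>0$. Hence, for some $c_2>0$,
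$$\int w_{k,n}\,dp_k\le-c_2\|p_k\|_{-1/2}^2+C\|p_k\|_{-1/2}+C\le C .$$
Thus $\int g_0\,dp_k\to0$. A weak limit of $(p_k)$ is then carried by $S'$, has mass $V$ and barycenter $x_0$, and satisfies $\ell(r)\le\int F|r|\,dp$ by (b). This contradicts the choice of $S'$. □

**Corollary 2.1** *Let $S$ be flat and $F$ constant. Suppose that the load reduces to a single force through a point $x_0$ of the plane, that is,*
$$\ell(r)=(H-Ve_3)\cdot r(x_0)\quad\text{on }\mathcal R,\qquad H\perp e_3,\quad V>0.$$
*If $|H|<FV$ and $x_0\in\operatorname{int}\operatorname{conv}S$, then $(P)$ has a solution. If $|H|>FV$ or $x_0\notin\operatorname{int}\operatorname{conv}S$, it has none.*

*Proof* Let $p\in\mathcal P$ and $r\in\mathcal R_t\setminus\{0\}$. The field $r$ vanishes at no more than one point of the plane, so $\int|r|\,dp>0$. If $|H|<FV$, then
$$\ell(r)=\frac HV\cdot\int r\,dp<F\int|r|\,dp,$$
which is (19). The negative statements follow from Theorem 2.2(b), using the translation $r=H$. □

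**Remark 2.1** (a) By (3), both conditions of Theorem 2.1 hold under Fichera's strict condition that $\ell(r)<0$ for all nonzero $r\in\mathcal R$ with $r_n\le0$ on $S$. The examples below include loads for which the frictionless problem has no solution.

(b) If $F>0$ on $S$, then (3) shows that an escape mode for the zero load has $r=0$ on the support of $p$. Condition (ii) can thus fail only if the body can be pinched along an axis about which it is free to turn.

(c) The absence of atoms is essential in the proof of Corollary 2.1. If $x_0\in S$, a rigid body can put its whole weight on $x_0$ and spin without resistance. Lemma 2.2 shows that the regularized elastic solutions cannot approach this state.

**Example 2.1 (Inclined plane)** Let a smooth body with flat base $S$ rest on a plane of inclination $\alpha\in[0,\pi/2)$, with constant $F$. The load is gravity: $f_1=0$ and $f_0=\varrho\,(\sin\alpha,0,-\cos\alpha)$, where $0<\varrho\in L^2(\Omega)$.

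This load reduces to a single force along the plumb line through the center of mass, and $|H|/V=\tan\alpha$. By Corollary 2.1 an equilibrium exists if $\tan\alpha<F$ and the line meets $\operatorname{int}\operatorname{conv}S$. There is none if $\tan\alpha>F$ or if the line misses this set. The base need not be connected, and its rim need not be regular.

**Example 2.2 (Torque on an annular base)** Let $S=\{x_3=0,\ \rho_1\le|x|\le\rho_2\}$ with $0<\rho_1<\rho_2$. Let $x_0=0$ and let $F$ be constant. For $r=c+\omega\,e_3\times x\in\mathcal R_t$ write $\ell(r)=H\cdot c+T\omega$. Every $p\in\mathcal P$ satisfies
$$\int|r|\,dp\ge V|c|,\qquad\rho_2\int|r|\,dp\ge\Big|\int r\cdot(e_3\times x)\,dp\Big|\ge V\rho_1^2|\omega| .$$
By Theorem 2.2 there is an equilibrium if $|H|+|T|\rho_2/\rho_1^2<FV$, and none if $|T|>FV\rho_2$. For $H=0$, the ratio of the two bounds on the torque tends to one as $\rho_1/\rho_2\to1$.

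**Example 2.3 (Shaft in a sleeve)** Let $S=\{x_1^2+x_2^2=\rho^2,\ 0\le x_3\le1\}$ be part of $\partial\Omega$. Let $F>0$ be constant, and let $g$ describe the clearance. Denote the transverse force, the axial force and the torque by
$$Q=(\ell(e_1),\ell(e_2)),\qquad H=\ell(e_3),\qquad T=\ell(e_3\times x).$$

For a rigid motion, $r_n$ has mean zero on each cross section of $S$. Hence $r_n\le0$ forces $r=ce_3+\omega\,e_3\times x$, and $|r|=(c^2+\rho^2\omega^2)^{1/2}$ is constant on $S$. By (3), condition (ii) holds.

Choose a scalar product for which $e_1$ and $e_2$ are orthogonal to these motions. For an escape mode, (2) gives $|Q|\le(1+F^2)^{1/2}p(S)$, and (3) gives $Fp(S)\le(H^2+T^2/\rho^2)^{1/2}$. Theorem 2.1 therefore yields an equilibrium whenever
$$\Big(H^2+\frac{T^2}{\rho^2}\Big)^{1/2}<\frac{F}{(1+F^2)^{1/2}}\,|Q| .$$
For $H=0$ this is the friction circle rule for journal bearings.

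## 3 Conclusions

Existence of equilibria for unclamped, smooth, homogeneous, isotropic elastic bodies with Coulomb friction has been derived from conditions on the corresponding rigid body, with no bound on the friction coefficient. For a flat support with constant coefficient, and a load that reduces to a single force pressing on it, solvability is decided except when $|H|=FV$.

That limiting case remains open here. The proofs also do not cover bodies with sharp edges or anisotropic materials, since (7) and (9) rest on the half-space formula (6). Uniqueness and time-dependent loading have not been addressed.
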